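\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\be}{\beta}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\title{Product-form solutions and their exceptions for nonsymmetric multi-dimensional Markov processes}
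\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ergodic Markov processes in which $c$ independent finite components drive one unbounded level, with upward jumps of size at most $K$. For components with two phases, Selen, Adan and van Leeuwaarden expanded the equilibrium distribution in $2^cK$ product forms when $K=1$ or the components are identical. They left open the case of nonidentical components with $K\ge2$, and the case of more than two phases. We prove that the expansion holds throughout their class, except at finitely many values of the arrival rate of the largest batches. For any number of phases, and input and output whose characteristic determinants have no common zero in the punctured unit disc, a product-form expansion holds from some level on at all but finitely many input rates, provided the matrix of each component is generically diagonalizable. This proviso cannot be dropped. Exceptional rates exist for every $K\ge2$, and some satisfy the hypotheses of the earlier symmetric theorem. They can produce polynomial factors in the level. For bounded jumps and a bounded number of phases per component, we bound the degree of these factors by a polynomial in $c$, although the number of roots is exponential in $c$.
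\end{abstract}

\section{Introduction}\label{sec:intro}

Queues with nonidentical parallel servers and batch arrivals lead to Markov processes with one unbounded coordinate $n_0$, the queue length, and a finite coordinate $n_i$ for every server. Selen, Adan and van Leeuwaarden \cite{SAL} applied separation of variables to such processes, for $c$ servers with two phases each and upward jumps of size at most $K$. Their main result is the expansion
\begin{equation}\label{eq:SAL}
p(\bn)=\sum_{j=1}^{2^cK}\alpha_j\,\be_{0,j}^{n_0}\be_{1,j}^{n_1}\cdots\be_{c,j}^{n_c}
\end{equation}
of the equilibrium distribution. It is stated for $K=1$ \cite[Theorem~3.6]{SAL} and, under two nondegeneracy assumptions, for \emph{symmetric} processes, which have identical servers \cite[Theorem~4.8]{SAL}. The symmetric case with $K=1$ is due to Adan and Resing \cite{AR}. Two problems are posed at the end of \cite{SAL}: nonsymmetric processes with $K\ge2$, and servers with more than two phases. This paper treats both.

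Two ingredients are known in wider settings. Gail, Hantler and Taylor \cite{GHT1,GHT2} counted, with multiplicity, the roots of the characteristic determinant of a $G/M/1$-type chain. Stern and Elwalid \cite{SE} and Elwalid and Mitra \cite{EM} used Kronecker sums to obtain product eigenvectors for systems with independent components. What remains is to decide whether there are \emph{enough} product forms. A multiple root may produce terms $n_0^l\be^{n_0}$, and the root count bounds $l$ only by a quantity that is exponential in $c$. Root-based analyses commonly assume that the roots are distinct. Distinctness has been proved for particular models, notably with Erlang distributions; see \cite{CHM,LL} and, for identical parallel servers, \cite{AWW}.

We show that in the class of \cite{SAL} only finitely many arrival rates can be exceptional, and we identify the condition under which this persists for more phases. We also show that exceptions do occur, and we bound their effect when the jumps are bounded.

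\subsection{Motivating examples}

\begin{example}[Heterogeneous phase-type servers with batch arrivals]\label{ex:PH}
Batches arrive in a Poisson stream of rate $\la$ and have size $k\le K$ with probability $g_k$, where $g_K>0$. Jobs are served in order of arrival by parallel servers, each with its own phase-type service time distribution. This is our running example.
\end{example}

\begin{example}[Servers in random environments]\label{ex:env}
The input is as before. Each server is exponential, with a rate that depends on its own finite Markov environment. Breakdowns and repairs are a special case.
\end{example}

\begin{example}[Superposed Markovian input]\label{ex:BMAP}
In either example the Poisson stream is replaced by a superposition of independent batch Markovian arrival processes with bounded batches, all run at speed $\la$.
\end{example}

\subsection{The class of processes and the main results}\label{sec:class}

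Component $i\in\{1,\dots,c\}$ has phases $0,\dots,r_i-1$, where $r_i\ge1$. Put $N=r_1\cdots r_c$. The state space is $V\cup W$, where $V$ is finite and $W$ consists of the vectors $\bn=(n_0,n_1,\dots,n_c)$ with \emph{level} $n_0\ge0$ and phases $n_i$. Fix $K\ge1$. In $W$, component $i$ moves from phase $u$ to phase $v$ and adds $k\le K$ to the level at rate $\La_{k,i}(u,v)$, for $(k,v)\ne(0,u)$. If the new level would be negative, the process enters $V$ instead. Downward jumps may be unbounded. From $V$ the process can move only within $V$ or to levels below $K$. The set $V$, the rates out of its states and the choice of the state in which it is entered form the \emph{boundary behavior}.

Choose the diagonal of $\La_{0,i}$ so that $\sum_k\La_{k,i}$ has zero row sums, and define
\[
Q_i(z)=\sum_{k\le K}\La_{k,i}z^{-k},\qquad Q(z)=Q_1(z)\oplus\dots\oplus Q_c(z)=\sum_{k\le K}\La_kz^{-k},
\]
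where $A\oplus B=A\otimes I+I\otimes B$. Let $\D$ be the open unit disc. We call component $i$ \emph{regular} if $Q_i(z)$ is diagonalizable for all but countably many $z\in\D$.

The class of \cite{SAL} has $r_i=2$ and
\[
\La_{k,i}=\begin{pmatrix}b_{k,i}&a_{k,i}\\ d_{k,i}&c_{k,i}\end{pmatrix}\quad(k\neq0),\qquad b_{K,i}=c_{K,i}>0,\qquad a_{K,i}d_{K,i}=0.
\]
Every such process thus contains a Poisson stream of batches of size $K$, with rate $\sum_ib_{K,i}$.

Under the irreducibility and drift conditions of Assumption~\ref{as:basic} we prove the following.
\begin{itemize}
\item In the class of \cite{SAL}, for all $c$ and $K$ and with the other rates fixed, \eqref{eq:SAL} holds for all but finitely many values of $\sum_ib_{K,i}$ (Corollary~\ref{cor:SAL}).
\item For arbitrary $r_i$, let a group of input components run at speed $\la$, and assume that the determinants of the input and of the remaining components have no common zero in $\D\setminus\{0\}$. If all components are regular, then for all but finitely many $\la$ there is an $M\le NK$ such that
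\begin{equation}\label{eq:PF}
p(\bn)=\sum_{j=1}^{M}\alpha_j\,\be_j^{n_0}\,v_{1,j}(n_1)\cdots v_{c,j}(n_c),\qquad n_0\ge NK-M.
\end{equation}
When $\La_K$ is nonsingular, $M=NK$, and regularity is also necessary if the expansion is to hold for every boundary behavior (Theorem~\ref{th:main}).
\item In three families no rate is exceptional (Theorem~\ref{th:always}). One extends the case $K=1$ of \cite{SAL} to tree-shaped phase diagrams. Another consists of heterogeneous Erlang servers with any constant batch size.
\item If downward jumps are at most $L$ and all $r_i\le r$, then polynomial factors in $n_0$ have degree less than $c^3r^4(K+L)$, whatever the rates (Theorem~\ref{th:upper}). For two-phase components that differ only in speed the bound improves to $(c+8)(K+L)$. For every $c$ and every $K\ge2$ this is attained up to a constant factor, with $L=2K-2$ (Theorem~\ref{th:lower}).
\end{itemize}
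In particular, the exceptions in the first result cannot be removed. Example~\ref{ex:counter} shows that \cite[Theorem~4.8]{SAL} itself needs a further hypothesis, and Lemma~\ref{lem:two} supplies it.

\subsection{Parameters of the examples}

In all three examples $n_0$ counts the waiting jobs and $V$ contains the states with an idle server. The Poisson stream is a component with one phase and matrix $\la\sum_kg_k(z^{-k}-1)$. A phase-type server with initial vector $\gamma_i$, subgenerator $T_i$ and no unreachable phases has $Q_i(z)=T_i-zT_i\one\gamma_i$, where $\one$ is a column of ones. A server with irreducible environment generator $G_i$ and vector of service rates $\mu_i$ has $Q_i(z)=G_i+(z-1)\diag(\mu_i)$. In Example~\ref{ex:BMAP} every arrival process is a component without downward jumps.

\subsection{Structure of the paper}

Section~\ref{sec:ass} states the assumptions and discusses regularity. Section~\ref{sec:eq} describes the solutions of the equilibrium equations. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:always} treats the families without exceptions, and Section~\ref{sec:exc} the exceptions. Section~\ref{sec:wait} derives waiting times, and Section~\ref{sec:concl} concludes.

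\section{Modeling assumptions}\label{sec:ass}

The following conditions are in force throughout.

\begin{assumption}\label{as:basic}\leavevmode
\begin{enumerate}
\item The process is irreducible, and so is each generator $Q_i(1)$. We write $\pi_i$ for the stationary vector of $Q_i(1)$, and $\pi=\pi_1\otimes\dots\otimes\pi_c$.
\item The matrices $\sum_k|k|\La_{k,i}$ are finite.
\item The drifts $\delta_i=\pi_i\sum_kk\La_{k,i}\one$ satisfy $\delta:=\sum_i\delta_i<0$.
\end{enumerate}
\end{assumption}

Part (iii) is the usual mean drift condition \cite{Neuts}. It implies that $V$ is reached in finite mean time from every state of $W$, and hence that the process is ergodic. Indeed, truncate the downward jumps at a size for which the drift $\delta'$ is still negative; this can only delay the exit from $W$. For a solution $f$ of Poisson's equation of the phase process, $n_0+f(n_1,\dots,n_c)-\delta't$ is a martingale, and optional stopping bounds the mean exit time.

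\begin{lemma}\label{lem:perron}
For $0<t\le1$ let $\chi_i(t)$ be the Perron eigenvalue of $Q_i(t)$. Every eigenvalue of $Q_i(z)$ has real part at most $\chi_i(|z|)$, and $\chi_i(t)=(\delta_i+o(1))(1-t)$ as $t\uparrow1$.
\end{lemma}
\begin{proof}
For large $a$ we have $|Q_i(z)+aI|\le Q_i(|z|)+aI$ entrywise. Comparing spectral radii gives the first claim. The second is first-order perturbation of the simple eigenvalue $0$ of $Q_i(1)$.
\end{proof}

We use the following facts on holomorphic matrix functions \cite[Chapter~II, \S1]{Kato}, applied to $H_i(z)=z^KQ_i(z)$. The number of distinct eigenvalues is constant, except that it drops on a set without accumulation points in the domain. Off that set the distinct eigenvalues are locally holomorphic, have constant algebraic multiplicities, and continue analytically along every path. Near any point $a$ of the domain they are convergent power series in $(z-a)^{1/\ell}$. Here $\ell$ is the length of the cycle to which the eigenvalue belongs under continuation around $a$.

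Let $\cX\subset\D$ consist of $0$ and the points at which the number of distinct eigenvalues of some $H_i$ drops. The distinct holomorphic eigenvalues of $Q_i$ near a point outside $\cX$ are its \emph{branches}. A \emph{choice of branches} $(\theta_1,\dots,\theta_c)$ takes one for each component.

\begin{lemma}\label{lem:finite}
Let $\rho<1$, and let $\Psi$ be a polynomial in the entries of the $Q_i$, in $\theta_1,\dots,\theta_c$ and in $\theta_1',\dots,\theta_c'$. Only finitely many $z\notin\cX$ with $|z|\le\rho$ are an isolated zero of $\Psi$ for some choice of branches.
\end{lemma}
\begin{proof}
Near any $a\in\D$, each of the finitely many determinations of $\Psi$ is meromorphic in a root of $z-a$. It therefore vanishes identically or has no zero in a punctured neighborhood of $a$. Finitely many such neighborhoods cover $\{|z|\le\rho\}$.
\end{proof}

A branch $\theta$ of multiplicity $m$ is a semisimple eigenvalue at $z$ exactly when all minors of order $r_i-m+1$ of $Q_i(z)-\theta(z)I$ vanish. Call the branch \emph{defective} if one of these minors is not identically zero. This forces $m\ge2$ and is preserved by analytic continuation. Without defective branches, $Q_i(z)$ is diagonalizable for all $z\notin\cX$. With one, it is diagonalizable for at most countably many $z$. So a component is regular if and only if it has no defective branch, and it suffices to check diagonalizability for uncountably many $z$.

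The \emph{phase graph} of a component is the undirected graph that joins two different phases when a transition between them is possible.

\begin{lemma}\label{lem:regular}
A component is regular in each of the following cases.
\begin{enumerate}
\item Its phase graph is a tree. This includes all components with $r_i\le2$.
\item It is a phase-type server whose service time transform, in lowest terms, has a denominator of degree $r_i$.
\item The eigenvalues of $Q_i(1)$ are distinct. For any irreducible pattern of nonzero entries, this holds for almost all values of the off-diagonal ones.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $0<t<1$, irreducibility makes both entries of $Q_i(t)$ on each edge positive. On a tree this implies that $Q_i(t)$ is diagonally similar to a real symmetric matrix.

(ii) Write the transform as $f(\theta)/g(\theta)$ with $g(\theta)=\det(\theta I-T_i)$. Then $\det(\theta I-Q_i(z))=g(\theta)-zf(\theta)$. As $f$ and $g$ are coprime, a multiple eigenvalue requires $1/z$ to be one of the finitely many critical values of $f/g$.

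(iii) The eigenvalues stay distinct for $z$ near $1$. For the second claim, view $\det(\theta I-Q_i(1))$ as a polynomial in $\theta$ and the nonzero off-diagonal entries. Each entry occurs in one row only, so the polynomial has degree at most one in it. A repeated factor therefore depends on $\theta$ alone. Setting all entries to zero shows that it is a power of $\theta$. This is impossible, since $0$ is a simple eigenvalue of an irreducible generator. So the discriminant in $\theta$ is a nonzero polynomial in the entries.
\end{proof}

\begin{example}\label{ex:irregular}
In Example~\ref{ex:env}, let an environment run through three states cyclically at rates $1,1,4$, and let the service rate be a constant $\mu$. Then $\det(\theta I-G_i)=\theta(\theta+3)^2$, while $G_i+3I$ has rank two. Hence $Q_i(z)=G_i+\mu(z-1)I$ is never diagonalizable, and this component is not regular.
\end{example}

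\section{Analysis of the equilibrium equations}\label{sec:eq}

Let $\cS$ be the space of absolutely summable sequences $x=(x_n)_{n\ge0}$ of row vectors in $\C^N$ that solve the \emph{inner equations}
\begin{equation}\label{eq:inner}
\sum_{k\le K}x_{n-k}\La_k=0,\qquad n\ge K.
\end{equation}
The restriction of $p$ to $W$ lies in $\cS$ for every boundary behavior. The shift $(\sigma x)_n=x_{n+1}$ maps $\cS$ into itself. The next two lemmas are versions of known results \cite{GHT1,GHT2}. We prove them in the form needed later.

\begin{lemma}\label{lem:dim}
The space $\cS$ has dimension $NK$, and every $x\in\cS$ satisfies
\begin{equation}\label{eq:max}
\sup_{n\ge0}\max_u\frac{|x_n(u)|}{\pi(u)}=\max_{n<K}\max_u\frac{|x_n(u)|}{\pi(u)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x\ne0$ and $y_n(u)=x_n(u)/\pi(u)$. Since $\pi Q(1)=0$, equation \eqref{eq:inner} expresses $y_n(v)$, for $n\ge K$, as an average of the values $y_{n-k}(u)$, $(k,u)\ne(0,v)$, with weights proportional to $\pi(u)\La_k(u,v)$. The set on which $|y|$ is maximal is finite and nonempty. If it had no state below level $K$, it would contain all predecessors of each of its states. Since $\delta<0$ and $Q(1)$ is irreducible, every phase vector lies on a closed walk of transitions with negative total jump. Following this walk backwards repeatedly would give infinitely many maximizers. This proves \eqref{eq:max}, and hence $\dim\cS\le NK$.

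For each of the $NK$ states $\mathbf m\in W$ below level $K$, let $G_{\mathbf m}(\bn)$ be the mean time spent in $\bn$ before reaching $V$, starting from $\mathbf m$. This function is summable. Multiplying it by the generator restricted to $W$ gives minus the unit vector at $\mathbf m$. So the $G_{\mathbf m}$ are linearly independent elements of $\cS$.
\end{proof}

Put $H(z)=z^KQ(z)$. The zeros of $\det H$ in $\D$ are called \emph{roots}. The \emph{index} $\kappa(\be)$ of a root is the order of the pole of $H^{-1}$ at $\be$.

\begin{lemma}\label{lem:roots}
The determinant of $H$ is not identically zero. The roots are the eigenvalues of $\sigma$ on $\cS$, with the same algebraic multiplicities, so there are $NK$ of them. The largest Jordan block of $\sigma$ at $\be$ has size $\kappa(\be)$.
\end{lemma}
\begin{proof}
Eigenvectors have the form $x_n=\be^nw$. Summability means $|\be|<1$, and \eqref{eq:inner} means $wH(\be)=0$. As there are finitely many eigenvalues, $\det H\not\equiv0$.

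The sequences with $(\sigma-\be)^mx=0$ are those of the form $x_n=\Res_{z=\be}z^nf(z)$, where the row vector $f$ has a pole of order at most $m$ at $\be$. The sequence determines $f$ up to a holomorphic term. Equation \eqref{eq:inner} reads $\Res_{z=\be}z^{n-K}f(z)H(z)=0$ for all $n\ge K$, which says that $fH$ is holomorphic at $\be$. Write $H=U_1\diag((z-\be)^{m_j})U_2$ in Smith form, with $U_1,U_2$ holomorphic and invertible near $\be$. Modulo holomorphic vectors, the admissible $f$ form a space of dimension $\sum_jm_j=\ord_\be\det H$. Their largest pole order is $\max_jm_j=\kappa(\be)$.
\end{proof}

Let $M$ be the number of nonzero roots, counted with multiplicity. As $H(0)=\La_K$, we have $M=NK$ exactly when $\La_K$ is nonsingular.

\begin{corollary}\label{cor:general}
There are vector polynomials $P_\be$ of degree less than $\kappa(\be)$ such that
\begin{equation}\label{eq:general}
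p(n_0,\cdot)=\sum_{\be}P_\be(n_0)\,\be^{n_0},\qquad n_0\ge NK-M,
\end{equation}
where $\be$ runs over the distinct nonzero roots. Suppose $V$ is a single state, with positive rates to all states below level $K$. For almost all values of these rates, every $P_\be$ has degree exactly $\kappa(\be)-1$.
\end{corollary}
\begin{proof}
Decompose $p$ along the generalized eigenspaces of $\sigma$. The part at $0$ is annihilated by $\sigma^{NK-M}$, which gives \eqref{eq:general}. With one boundary state and entry rates $\nu_{\mathbf m}$, the restriction of $p$ to $W$ is proportional to $\sum_{\mathbf m}\nu_{\mathbf m}G_{\mathbf m}$. The $G_{\mathbf m}$ form a basis of $\cS$, so almost every $\nu$ avoids the finitely many proper subspaces on which a degree drops.
\end{proof}

We now separate variables. A \emph{product form} is a nonzero element of $\cS$ of the shape $x_n=\be^n\,v_1\otimes\dots\otimes v_c$ with $0<|\be|<1$. Such a sequence solves \eqref{eq:inner} if and only if there are numbers $\theta_i$ with
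\begin{equation}\label{eq:sep}
v_iQ_i(\be)=\theta_iv_i\quad(i=1,\dots,c),\qquad\theta_1+\dots+\theta_c=0.
\end{equation}
Sufficiency is clear. For necessity, contract $(v_1\otimes\dots\otimes v_c)Q(\be)=0$ in each factor $j\ne i$ with a column $w_j$ such that $v_jw_j=1$.

Call a nonzero root \emph{complete} if it carries as many linearly independent product forms as its multiplicity. The eigenvalues of $Q(\be)$ are the sums of eigenvalues of the $Q_i(\be)$, so a simple nonzero root is complete. If all nonzero roots are complete, Lemma~\ref{lem:roots} shows that \eqref{eq:PF} holds for every boundary behavior. The coefficients $\alpha_j$ then follow from the remaining equilibrium equations and normalization, as in \cite[Lemma~3.1]{SAL}.

\begin{lemma}\label{lem:local}
A root $\be\notin\cX$ is complete if and only if, for every choice of branches with $\sum_i\theta_i(\be)=0$, each $\theta_i(\be)$ is semisimple and $\sum_i\theta_i'(\be)\ne0$. If such a root is not complete, then $\kappa(\be)\ge2$.
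\end{lemma}
\begin{proof}
Let $m_i$ and $\tilde m_i$ be the algebraic and geometric multiplicities of $\theta_i(\be)$. Summing over the choices of branches with $\sum_i\theta_i(\be)=0$, we have
\[
\sum\tilde m_1\cdots\tilde m_c\ \le\ \dim\ker Q(\be)\ \le\ \sum m_1\cdots m_c\ \le\ \sum m_1\cdots m_c\,\ord_\be(\theta_1+\dots+\theta_c).
\]
By \eqref{eq:sep}, the left end is the number of independent product forms. The right end is $\ord_\be\det Q$. The two ends agree exactly under the stated conditions.

A Kronecker sum of nilpotent matrices vanishes only if each of them does, as one sees by taking partial traces. So the second inequality is strict if some $\theta_i(\be)$ is not semisimple. The third is strict if some $\sum_i\theta_i'(\be)$ vanishes. In either case $\be$ is not a semisimple eigenvalue of $\sigma$.
\end{proof}

For two phases we can also treat roots in $\cX$. Write the eigenvalues of $Q_i$ as $\tau_i\pm\sqrt{\Delta_i}$.

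\begin{lemma}\label{lem:two}
Let all $r_i=2$, and let $\be$ be a nonzero root at which no $Q_i(\be)$ is a multiple of $I$. Then $\be$ is complete if and only if one of the following holds.
\begin{enumerate}
\item No $\Delta_i$ vanishes at $\be$, and none of the $2^c$ functions $\sum_i(\tau_i\pm\sqrt{\Delta_i})$ has a multiple zero at $\be$.
\item Exactly one $\Delta_i$ vanishes at $\be$, and this zero is simple.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=\{i:\Delta_i(\be)=0\}$. If $J$ is empty, apply Lemma~\ref{lem:local}. Otherwise fix the signs outside $J$ and put $u=\sum_i\tau_i+\sum_{i\notin J}\pm\sqrt{\Delta_i}$, which is holomorphic at $\be$. This choice of signs contributes the factor $\prod(u+\sum_{i\in J}\pm\sqrt{\Delta_i})$ to $\det Q$, the product being over the signs in $J$. If $u(\be)\ne0$, the factor does not vanish and there is no product form. If $u(\be)=0$, there is exactly one product form up to scaling, while the factor has order at least $2^{|J|-1}$. Completeness thus requires $J=\{i\}$. The factor is then $u^2-\Delta_i$, which has order one exactly when $\Delta_i'(\be)\ne0$.
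\end{proof}

\section{Nonsymmetric processes}\label{sec:main}

Divide the components into an \emph{input} group and an \emph{output} group. Let $Q_+$ and $Q_-$ be their Kronecker sums, and $\delta_+$ and $\delta_-$ their total drifts. Multiplying all input rates by $\la$ gives the family
\[
Q_\la(z)=\la Q_+(z)\oplus Q_-(z).
\]
The boundary behavior may depend on $\la$ in any way. The vector $\pi$ and the set $\cX$ do not depend on $\la$.

\begin{assumption}\label{as:split}
We have $\delta_+>0>\delta_-$, and $\det Q_+$ and $\det Q_-$ have no common zero in $\D\setminus\{0\}$.
\end{assumption}

The drift condition now applies to $Q_\la$ and reads $0<\la<\la^*:=-\delta_-/\delta_+$. The condition on common zeros is automatic in two cases. One is $Q_+(z)=z^{-K}-1$. The other is an output group without upward jumps, as in all three motivating examples. In that case $Q_-(t)\le Q_-(1)$ for $t<1$, with strict inequality in some entry. So $Q_-(t)$ has a negative Perron eigenvalue, and $\det Q_-$ has no zero in $\D\setminus\{0\}$ by Lemma~\ref{lem:perron}.

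Since downward jumps may be unbounded, $Q_\la$ need not extend beyond the unit circle. The next lemma keeps degenerate roots away from the circle, uniformly in $\la$.

\begin{lemma}\label{lem:circle}
Under Assumption~\ref{as:split} there is a $\rho<1$ with the following property. For all $\la\in(0,\la^*)$, every root $\be$ with $|\be|>\rho$ is simple, and the left null vector of $Q_\la(\be)$ has no zero entry.
\end{lemma}
\begin{proof}
Otherwise there are rates $\la_m$ and offending roots $\be_m\to\zeta$ with $|\zeta|=1$. As $0$ is an eigenvalue of $Q_{\la_m}(\be_m)$, Lemma~\ref{lem:perron} gives $0\le\la_m\delta_++\delta_-+o(1)$. Hence $\la_m\to\la^*$.

Suppose $wQ_{\la^*}(\zeta)=0$. The triangle inequality gives $|w|Q_{\la^*}(1)\ge0$ entrywise. The entries of this vector sum to zero, so they all vanish and $|w|$ is a multiple of $\pi$. Thus a nonzero null vector of $Q_{\la^*}(\zeta)$ has no zero entry, and the null space has dimension at most one. Normalized null vectors of $Q_{\la_m}(\be_m)$ can accumulate only at null vectors of $Q_{\la^*}(\zeta)$, so for large $m$ they have no zero entry either. Therefore $\be_m$ is a multiple root for large $m$.

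By Lemma~\ref{lem:dim} we may identify $\cS$ with $\C^{NK}$ through $x\mapsto(x_0,\dots,x_{K-1})$. Use the right-hand side of \eqref{eq:max} as the norm. The shifts $\sigma_m$ belonging to $\la_m$ are then contractions of one fixed space, and a subsequence converges to a contraction $\sigma_*$. By Lemma~\ref{lem:roots} and continuity of the characteristic polynomial, $\zeta$ is a multiple eigenvalue of $\sigma_*$. It is semisimple, because $|\zeta|=1$ and the powers of $\sigma_*$ are bounded. So its eigenspace has dimension at least two.

Let $\xi=(\xi_0,\dots,\xi_{K-1})$ lie in this eigenspace, and let $x^{(m)}$ be the solution for $\la_m$ that starts with $\xi$. The first block of $\sigma_m^n\xi$ is $x^{(m)}_n$, so $x_n^{(m)}\to\zeta^n\xi_0$ for every $n$. In particular $\xi_0$ determines $\xi$. By \eqref{eq:max} the $x^{(m)}_n$ are uniformly bounded, and dominated convergence in \eqref{eq:inner} gives $\xi_0Q_{\la^*}(\zeta)=0$. So the eigenspace has dimension at most one, a contradiction.
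\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $c$, $K$ and $r_1,\dots,r_c$ be arbitrary, and let Assumption~\ref{as:split} hold. There is a finite set $F$, depending only on $Q_+$ and $Q_-$, such that the following holds for all $\la\in(0,\la^*)\setminus F$.
\begin{enumerate}
\item If all components are regular, then all nonzero roots are complete. Hence, for every boundary behavior, the equilibrium distribution has the expansion \eqref{eq:PF}, with factors that solve \eqref{eq:sep} for $Q_\la$. If $\La_K$ is nonsingular, the expansion has $NK$ terms and holds on all of $W$.
\item If some component is not regular, and $\La_K$ is nonsingular for at least one value of $\la$, then some nonzero root has index at least two. Hence, for a suitable boundary behavior, $p$ is not a finite linear combination of terms geometric in $n_0$, even for large $n_0$.
\end{enumerate}
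\end{theorem}
\begin{proof}
If $\be\ne0$ is a root for $\la$, then $\la\theta_++\theta_-=0$ for some eigenvalues $\theta_\pm$ of $Q_\pm(\be)$. Assumption~\ref{as:split} forces $\theta_+\ne0$, so $\la=-\theta_-/\theta_+$. Thus a given nonzero point is a root for at most $N$ values of $\la$.

Take $\rho$ from Lemma~\ref{lem:circle}. For a choice of branches, let $\theta_+(z)$ and $\theta_-(z)$ be the sums over the two groups, before scaling by $\la$. Let $Z$ be the set of points with $0<|z|\le\rho$ that lie in $\cX$, or are an isolated zero of one of the minors in the definition of a defective branch, or are an isolated zero of
\[
\Psi=\theta_+\theta_-'-\theta_+'\theta_-
\]
for some choice of branches. The set $Z$ does not depend on $\la$, and it is finite by Lemma~\ref{lem:finite}. Let $F$ contain the finitely many $\la$ that have a root in $Z$. If the polynomial $\la\mapsto\det\La_K$ is not identically zero, add its zeros to $F$. Fix $\la\in(0,\la^*)\setminus F$.

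(i) Roots with $|\be|>\rho$ are simple, hence complete. Let $\be$ be a root with $0<|\be|\le\rho$. Then $\be\notin\cX$, so every $Q_i(\be)$ is diagonalizable. By Lemma~\ref{lem:local} it suffices to exclude a multiple zero of $\la\theta_++\theta_-$ at $\be$. Such a zero would give $\Psi(\be)=0$. As $\be\notin Z$, the function $\Psi$ would vanish identically near $\be$. Since $\theta_+(\be)\ne0$, the ratio $\theta_-/\theta_+$ would be constant, with value $-\la$. Then $\det Q_\la\equiv0$, contrary to Lemma~\ref{lem:roots}.

(ii) Say component $1$ has a defective branch. For $z\notin\cX$ put
\[
\Phi(z)=\prod z^K\bigl(\la\theta_+(z)+\theta_-(z)\bigr),
\]
where the product runs over the $\ell\ge1$ choices of branches in which $\theta_1$ is defective. Analytic continuation permutes these choices, so $\Phi$ is single-valued. Its factors are eigenvalues of $H(z)=z^KQ_\la(z)$, so $\Phi$ is locally bounded and extends holomorphically to $\D$. Defective branches have multiplicity at least two. Hence $\det H/\Phi^2$ is a product of eigenvalues of $H$ and is holomorphic as well.

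Take a circle $|z|=t$ that avoids $\cX$, with $t$ so close to $1$ that all eigenvalues of $Q_\la(z)$ on it have negative real part (Lemma~\ref{lem:perron}). The sum of the principal logarithms of the $\ell$ numbers $-\la\theta_+-\theta_-$ is a continuous logarithm of $(-z^K)^{-\ell}\Phi(z)$ on this circle. By the argument principle, $\Phi$ has $K\ell\ge1$ zeros inside.

Let $\be$ be one of them. It is a multiple root, so $|\be|\le\rho$. It is nonzero because $\La_K$ is nonsingular. As $\be\notin Z$, we have $\be\notin\cX$, and no defective branch is semisimple at $\be$. Lemma~\ref{lem:local} gives $\kappa(\be)\ge2$. By Corollary~\ref{cor:general}, $P_\be$ is nonconstant for a suitable boundary behavior. The last claim follows because the sequences $n^l\be^n$ with $\be\neq0$ are linearly independent on every half-line.
\end{proof}

For two phases, regularity is automatic and the factors can be written as powers.

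\begin{corollary}\label{cor:SAL}
Let all $r_i=2$ and $b_{K,i}=c_{K,i}>0$, with $c$ and $K$ arbitrary. Fix all other rates in $W$. For all but finitely many values of $\la=\sum_ib_{K,i}$ that satisfy the drift condition, and for every boundary behavior, \eqref{eq:SAL} holds on $W$ with $2^cK$ linearly independent product forms.
\end{corollary}
\begin{proof}
Move the rates $b_{K,i}=c_{K,i}$ into a new one-phase component $\la(z^{-K}-1)$, which forms the input group. This does not change the process. Assumption~\ref{as:split} holds, and all components are regular by Lemma~\ref{lem:regular}(i). The matrix $\La_K$ is $\la I$ plus a fixed matrix, so it is singular for only finitely many $\la$. Theorem~\ref{th:main}(i) gives \eqref{eq:PF} with $M=2^cK$.

If some $v_{i,j}$ has a zero entry, then $|\be_j|\le\rho$ by Lemma~\ref{lem:circle}, and an off-diagonal entry of $Q_i(\be_j)$ vanishes by \eqref{eq:sep}. These entries have finitely many zeros in $0<|z|\le\rho$, and each zero is a root for finitely many $\la$. For all other $\la$ we can normalize $v_{i,j}=(1,\be_{i,j})$.
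\end{proof}

\begin{example}
In Example~\ref{ex:PH}, let every server satisfy Lemma~\ref{lem:regular}(ii). Hypoexponential servers with any number of phases qualify. As $\La_K=\la g_KI$, the distribution on $W$ is a linear combination of $NK$ product forms for all but finitely many stable arrival rates. With the input of Example~\ref{ex:BMAP} and regular arrival components, \eqref{eq:PF} still holds for all but finitely many stable $\la$, possibly with $M<NK$. In contrast, Poisson input to the server of Example~\ref{ex:irregular} gives an incomplete root at all but finitely many stable rates.
\end{example}

\section{Processes without exceptional rates}\label{sec:always}

For some processes no rate has to be excluded. Cases (i) and (ii) below extend the sign-change argument of \cite[Lemma~3.3]{SAL}; see \cite{Grassmann} for related results on real eigenvalues. Case (iii) uses a fixed-point argument of a kind that is familiar for Erlang queues, compare \cite{AWW,CHM}.

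\begin{theorem}\label{th:always}
In each of the following cases, \eqref{eq:PF} holds on $W$ with $M=NK$, for every boundary behavior.
\begin{enumerate}
\item $K=1$, the eigenvalues of $\La_1$ are positive, and every $Q_i(t)$ is diagonalizable over $\mathbb R$ for $0<t<1$.
\item $K=2$, the eigenvalues of $\La_2$ are positive, and every $Q_i(t)$ is diagonalizable over $\mathbb R$ for real $t$ with $0<|t|<1$.
\item The process is that of Example~\ref{ex:PH}, all batches have size $K$, and server $i$ is Erlang with $r_i$ phases of rate $\mu_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) and (ii). List the eigenvalues of $Q_i(t)$ with multiplicity as $\theta_{i,1}(t)\ge\dots\ge\theta_{i,r_i}(t)$. Each of the $N$ functions $\theta(t)=\sum_i\theta_{i,j_i}(t)$ is continuous. It is negative for $|t|$ near $1$ by Lemma~\ref{lem:perron}. It is positive near $0$, since $t^K\theta(t)$ is an eigenvalue of $H(t)$ and $H(0)=\La_K$. So it has a zero in $(0,1)$, and in case (ii) another in $(-1,0)$. At each zero choose an eigenbasis of every $Q_i$. Different tuples $(j_i)$ at the same zero give independent product forms, and different zeros are different eigenvalues of $\sigma$. We obtain $NK$ independent product forms, which span $\cS$.

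(iii) The eigenvalues for server $i$ are $\mu_i(w-1)$ with $w^{r_i}=z$. They are distinct, so $\cX=\{0\}$. Put $z=y^N$. A choice of branches gives the equation
\[
y^{NK}=g(y):=\frac{\la}{\la+\sum_i\mu_i(1-\omega_iy^{N/r_i})},\qquad\omega_i^{r_i}=1.
\]
On $\D$ we have $0<|g|<1$. Given a solution $y_0\in\D$, write $g=h^{NK}$ with $h$ holomorphic and $h(y_0)=y_0$. The map $h$ sends $\D$ into $\D$ and omits $0$, so $|h'(y_0)|<1$ by the Schwarz--Pick lemma. The derivative of $y^{NK}-g(y)$ at $y_0$ is therefore $NKy_0^{NK-1}(1-h'(y_0))\ne0$. By Lemma~\ref{lem:local} every nonzero root is complete, and $\La_K=\la I$ is nonsingular.
\end{proof}

The diagonalizability in (i) holds for all tree-shaped phase graphs, by the proof of Lemma~\ref{lem:regular}(i). In the class of \cite{SAL}, $\La_{K,i}$ is triangular with positive diagonal, so (i) contains the expansion of \cite[Theorem~3.6]{SAL}. Case (ii) covers Poisson batches of maximum size two served by heterogeneous hyperexponential servers, or by servers with reversible environments. For both kinds of server, $Q_i(t)$ is diagonally similar to a symmetric matrix for every real $t$.

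\section{Exceptional rates}\label{sec:exc}

An exception occurs already in the running example with one server.

\begin{example}[A counterexample in the symmetric case]\label{ex:counter}
Batches of size two arrive at rate $5$. A service consists of two consecutive exponential phases with rates $38\pm\sqrt{364}$, whose sum is $76$ and whose product is $1080$. The load is $\varrho=19/27$. With $\phi=5(z^{-2}-1)$,
\[
\det H(z)=z^4\bigl(\phi^2-76\phi+1080(1-z)\bigr)=5(1-z)(3z+1)^2(24z^2-25z+5).
\]
The eigenvalues $\phi-38\pm\sqrt{364+1080z}$ of $Q(z)$ are distinct at every root, and the off-diagonal entries are nonzero there. So Assumptions~4.1 and~4.4 of \cite{SAL} hold.

The number of jobs in an $M^X/G/1$ queue has generating function $(1-\varrho)(1-y)b(y)/(b(y)-y)$, where $b$ is the generating function of the number of arrivals during a service \cite{CT}. Here this equals
\[
\frac{64}{(y+3)^2(5y^2-25y+24)}.
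\]
The double pole gives a term $n_0(-1/3)^{n_0}$. Hence \eqref{eq:SAL} fails, and \cite[Theorem~4.8]{SAL} does not hold as stated. Its proof treats the roots counted by Rouch\'e's theorem as distinct. Under its assumptions, all roots are complete exactly when each satisfies Lemma~\ref{lem:two}(i).
\end{example}

\begin{example}[The missing solutions in {\cite[Example~4.3]{SAL}}]
That example has two servers with phase rates $6$ and $2$, and batches of size two at rate $1$. It has only six product forms, and the two further solutions are left open in \cite{SAL}. Substitution in \eqref{eq:inner} shows that one can take
\[
(n_0+7n_i+n_1n_2)\,(-1/3)^{n_0}(-3)^{n_1+n_2},\qquad i=1,2.
\]
\end{example}

The root count allows an index as large as $NK$. We show next that for bounded jumps the Kronecker structure forces a bound that is polynomial in $c$. The key is that a short sum of algebraic functions cannot vanish to high order. Kayal and Saha \cite{KS} proved this for sums of square roots of polynomials by a Wronskian argument; see also \cite{VV,GJ}. We adapt their idea to eigenvalues of matrix polynomials, including at branch points. To do so we take the Wronskian of all conjugate branches together and count its zeros as in the classical relation of Fuchs.

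\begin{lemma}\label{lem:wronski}
Let $H_1,\dots,H_q$ be square matrix polynomials of size at most $r$ and degree at most $d$. Consider a linear combination of their eigenvalue branches, with constant coefficients, that is not identically zero. Its order at any $\be\in\C$, as a series in fractional powers of $z-\be$, is at most $q^2r^3d$.
\end{lemma}
\begin{proof}
Let $U$ be the complex span of all branches of all $H_i$, and let $m=\dim U\le qr$. The Wronskian $\cW$ of a basis of $U$ is not identically zero. Continuation along a loop permutes the branches of each $H_i$. It thus acts on $U$ by a linear map whose order divides $r!$, and it multiplies $\cW$ by the determinant of that map. Hence $\cW^{r!}$ is single-valued and algebraic, so it is rational. The $j$th derivative of a branch is $O(|z|^{d-j})$ at infinity. Therefore
\begin{equation}\label{eq:global}
\sum_{a\in\C}\ord_a\cW\le md-\binom m2.
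\end{equation}

For $a\in\C$ let $b_a=\sum(\ell-1)$, summed over the lengths $\ell$ of the cycles in which a small loop around $a$ permutes the branches of $H_1,\dots,H_q$. If $\eta_1,\eta_2,\dots$ are the distinct branches of $H_i$, then
\begin{equation}\label{eq:disc}
\prod_{j\ne j'}(\eta_j-\eta_{j'})
\end{equation}
is a nonzero polynomial of degree at most $r(r-1)d$. A cycle of length $\ell$ at $a$ supplies $\ell(\ell-1)$ factors of order at least $1/\ell$. It follows that
\[
B:=\sum_ab_a\le qr(r-1)d.
\]

At $a$, choose a basis of $U$ with distinct orders $0\le e_1<\dots<e_m$. Every nonzero element of $U$ has one of these orders, and expanding the determinant gives $\ord_a\cW\ge\sum_je_j-\binom m2$. The loop around $a$ fixes a subspace of $U$ of codimension at most $b_a$, whose elements are holomorphic at $a$. So at least $m-b_a$ of the $e_j$ are distinct nonnegative integers. Comparing them with $0,1,\dots,m-1$ yields
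\[
\sum_{j\le m}e_j\ge\binom m2-(m-1)b_a,\qquad\sum_{j<m}e_j\ge\binom m2-(m-1)(b_a+1).
\]
Use the second inequality at $a=\be$ and the first elsewhere. With $e_m$ taken at $\be$, \eqref{eq:global} gives
\[
e_m-(m-1)(B+1)\le md-\binom m2 .
\]
Since $m-1\le\binom m2$, we conclude that $e_m\le m(d+B)\le qrd\,(1+qr(r-1))\le q^2r^3d$.
\end{proof}

Say that two components have the same \emph{type} if their matrices $Q_i(z)$ differ by a positive constant factor.

\begin{theorem}\label{th:upper}
Suppose that downward jumps have size at most $L$, that all $r_i\le r$, and that there are $q\le c$ types. Then every nonzero root satisfies
\[
\kappa(\be)\le cq^2r^4(K+L).
\]
If all components are regular, then
\[
\kappa(\be)\le\Bigl(q^2r^3+c\binom r2\Bigr)(K+L).
\]
In particular, for $r=2$ the polynomials in \eqref{eq:general} have degree less than $(8q^2+c)(K+L)$.
\end{theorem}
\begin{proof}
The $H_i=z^KQ_i$ are matrix polynomials of degree at most $d=K+L$. Each eigenvalue of $H$ is a linear combination of branches of $q$ of them. It is not identically zero, by Lemma~\ref{lem:roots}. Put $e=q^2r^3d$. By Lemma~\ref{lem:wronski}, the reciprocals of all eigenvalues of $H(z)$ are $O(|z-\be|^{-e})$ as $z\to\be$.

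For each $z$ near $\be$, bring every $H_i(z)$ to upper triangular form by a unitary matrix. Then $H(z)$ is unitarily similar to $D+T$, where $D$ is diagonal and $T$ is a Kronecker sum of strictly upper triangular matrices of bounded norm. Every nonzero entry of $T$ increases the sum of the $c$ indices, so $(D^{-1}T)^{c(r-1)+1}=0$ and
\[
(D+T)^{-1}=\sum_{l=0}^{c(r-1)}(-D^{-1}T)^lD^{-1}.
\]
Hence $\kappa(\be)\le(c(r-1)+1)e\le cre$.

Now let all components be regular. For $z\ne\be$ near $\be$, the matrix $H(z)^{-1}$ is a sum over the choices of branches. Each term is the reciprocal of an eigenvalue of $H$ times a Kronecker product of eigenprojections of the $H_i$. The projection belonging to $\eta_j$ is $\prod_{j'\ne j}(H_i-\eta_{j'}I)/(\eta_j-\eta_{j'})$. Its denominator has at most half the order of \eqref{eq:disc}, hence order at most $\binom r2d$. So $\kappa(\be)\le e+c\binom r2d$.
\end{proof}

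The index can indeed grow like $cK$, also for nonsymmetric processes.

\begin{theorem}\label{th:lower}
Let $K\ge2$, $c\ge1$ and $w_1,\dots,w_c>0$. The class of \cite{SAL} contains a process with $L=2K-2$, whose components have one type and speeds $w_1,\dots,w_c$, for which some $P_\be$ in \eqref{eq:general} has degree at least $(K-1)(c+1)-1$. In particular \eqref{eq:SAL} fails for this process.
\end{theorem}
\begin{proof}
For $0<\varepsilon<1/K$ put
\[
h(z)=\Bigl(\frac{z+\varepsilon}{1+\varepsilon}\Bigr)^{K-1},\qquad u(z)=\frac{K\varepsilon-z}{(1-K\varepsilon)z^K},\qquad Q_i=w_i\begin{pmatrix}uh&1\\h^2&uh\end{pmatrix}.
\]
For $0\le j<K$, the coefficient of $z^j$ in $(K\varepsilon-z)(z+\varepsilon)^{K-1}$ is $\varepsilon^{K-j}\bigl(K\binom{K-1}j-\binom{K-1}{j-1}\bigr)>0$. So $uh$ has positive coefficients at $z^{-1},\dots,z^{-K}$. Also $u(1)=-1$ and $h(1)=1$. The $Q_i$ therefore define components in the class of \cite{SAL}, with $L=2K-2$. As $\varepsilon\to0$, the drift $\delta_i$ tends to $-w_i(K-1)$. Fix $\varepsilon$ so small that it is negative.

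Let $Y=\diag(1,h)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $Q_i=w_ih\,Y(uI+J)Y^{-1}$. Put $w=\sum_iw_i$ and $A=\bigoplus_iw_iJ$. The entry of $Q^{-1}$ in row $(0,\dots,0)$ and column $(1,\dots,1)$ is $h^{-c-1}$ times the same entry of $(wuI+A)^{-1}$. Since $\|A\|\le w$ and $|u(-\varepsilon)|>1$, we have near $z=-\varepsilon$
\[
(wuI+A)^{-1}=\sum_{l\ge0}(-1)^l(wu)^{-l-1}A^l .
\]
The relevant entry of $A^l$ is a weighted count of walks of length $l$ between opposite corners of the $c$-dimensional cube. It is nonnegative, vanishes unless $l-c$ is even, and is positive for $l=c$. At $z=-\varepsilon$ all nonzero terms thus have the same sign, and their sum is nonzero. Hence $\kappa(-\varepsilon)\ge(K-1)(c+1)$. Corollary~\ref{cor:general} provides the boundary behavior.
\end{proof}

For these processes Theorem~\ref{th:upper} gives $\kappa\le(c+8)(3K-2)$, which is at most $18$ times the lower bound $(K-1)(c+1)$.

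\section{First passage times}\label{sec:wait}

The waiting time formula of \cite[Theorem~6.3]{SAL} now carries over to nonsymmetric processes. Let the input be the Poisson stream $Q_+(z)=\sum_{k=1}^Kg_k(z^{-k}-1)$ with $g_K>0$, and let the output have no upward jumps. Start the process in equilibrium, switch off the input, and let $T_V$ be the time needed to reach $V$. In Examples~\ref{ex:PH} and~\ref{ex:env}, $T_V$ is distributed as the waiting time of the first job of a batch.

\begin{corollary}
In this setting, let all components be regular. For all but finitely many $\la\in(0,\la^*)$,
\[
\mathbb P(T_V>t)=\sum_{j=1}^{NK}\frac{\alpha_j\prod_i(v_{i,j}\one)}{1-\be_j}\exp\Bigl(\la t\sum_{k=1}^Kg_k(1-\be_j^{-k})\Bigr),\qquad t\ge0.
\]
In the cases of Theorem~\ref{th:always} no $\la$ has to be excluded.
\end{corollary}
\begin{proof}
The expansion \eqref{eq:PF} holds on $W$ with $M=NK$. The process without input, killed on entering $V$, has a bounded generator on $\ell^1(W)$. As there are no upward jumps, this generator maps a product form $x_n=\be^nw$ to $x_nQ_-(\be)=-\la Q_+(\be)x_n$ at every level $n\ge0$. So the $j$th term of \eqref{eq:PF} is multiplied by $\exp(-\la tQ_+(\be_j))$ in time $t$. Summing over $W$ gives the formula.
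\end{proof}

\section{Conclusion}\label{sec:concl}

The expansion of \cite{SAL} does not depend on symmetry: in their class it holds for all $c$ and $K$, apart from finitely many arrival rates. Under Assumption~\ref{as:split} it extends, in the form \eqref{eq:PF}, to regular components with any number of phases. Exceptional rates exist for every $K\ge2$. For bounded jumps, the polynomial factors they cause have a degree that is polynomial in the number of components, the number of phases per component and the jump sizes.

Two quantitative questions remain. For two-phase components of $c$ different types, with $K\ge2$ and $L$ fixed, our upper bound on the index is quadratic in $c$, whereas our examples give only linear growth. We also do not know whether a bound polynomial in $c$ holds when the downward jumps are unbounded.

\end{document}
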